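\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\piref}{\pi^{\mathsf{ref}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One Reward Model for All $f$-Divergences:\\ Sharp Rates for Offline Regularized
Contextual Bandits\\ without Realizability}
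\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reward model is typically misspecified, trained once, and later optimized under
regularizers that its trainer never saw. The known fast rates for offline
$f$-divergence-regularized bandits assume instead that the true reward lies in a given class.
We remove this assumption and determine the minimax rate. From $n$ logged samples and $N$
arbitrary candidates (reward functions or policies), we learn one randomized reward model.
For \emph{every} convex $f$ and every temperature, its regularized best response, with the
density ratio capped at $C$, competes with the best candidate under the same cap. Up to
logarithmic factors the regret is
\[
\min\Big\{\frac{\kappa\log N}{n},\sqrt{\frac{C\log N}{n}}\Big\}
+\min\Big\{\Big(\frac{\kappa}{n}\Big)^{2/3},\sqrt{\frac Cn}\Big\},
\]
where $1/\kappa$ is the curvature of the regularizer on $[0,C]$. There is no approximation
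error and no dependence on the number of actions, and both terms are necessary. The first is
the rate of the realizable problem. The second is the price of not knowing the regularizer. It
vanishes for parametric families named in advance, so that reverse KL has the optimal rate
$\eta C\log N/n$ at all inverse temperatures $\eta$ at once. We also show that clipping the
top of the model, in a way that does not depend on $f$, makes uncapped optimization safe for
all $f$-divergences.
\end{abstract}

\section{Introduction}

Fine-tuning from logged feedback commonly has two stages. A reward model is fitted to the data,
and a policy is then trained against the model as a proxy for the objective
\begin{equation}\label{eq:obj}
J(\pi)=\E_\pi[r]-\eta^{-1}D_f(\pi\|\piref).
\end{equation}
The divergence term is there largely because the reward model is wrong and can be
over-optimized \citep{gao}. The stages are also separate in practice: one model is reused with
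many values of $\eta$ and several choices of $f$.

\citet{zhao} showed that the curvature of \eqref{eq:obj} gives $1/n$ rates. These hold under
single-policy coverage for reverse KL, and with no coverage condition for strongly convex $f$.
They left two problems open. Their upper and lower bounds for KL use different coverage
coefficients, and their analysis does not extend to general $f$. Later work treated tabular KL
\citep{ji} and forward KL \citep{zhaofkl,erol}. All these results assume \emph{realizability}:
the true reward belongs to the learner's class. This excludes the main reason for regularizing.
The assumption is also essential to least squares, which otherwise can lose a constant against
another member of its own class (Appendix~\ref{app:review}). This leads to the question:
\begin{center}
\emph{Can one reward model, learned with no assumption on the true reward,\\ give optimal
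single-policy guarantees for all $f$-divergences?}
\end{center}
It can, up to an additive term of order $n^{-2/3}$ that is independent of the size of the class.
We show that this term is unavoidable and find its dependence on curvature and coverage.
Table~\ref{tab} compares the bounds.

\begin{table}[t]
\caption{Regret with $n$ samples and $N$ candidates, omitting constants and logarithms other
than $\log N$. Here $\mathsf A=\min\{\kappa\log N/n,\sqrt{C\log N/n}\}$ and
$\mathsf P=\min\{(\kappa/n)^{2/3},\sqrt{C/n}\}$. The inverse curvature $\kappa\ge1$ is $\eta C$
for reverse KL, $\eta/\alpha$ for $\alpha$-strongly convex $f$, and $\eta C^2$ for forward KL.
$D^2_{\pi^*}$ is a class-dependent coverage coefficient that is incomparable with $C$.}
\label{tab}
\centering\small
\begin{tabular}{lllll}
\toprule
& Regularizers & Realizability & Upper & Lower\\
\midrule
\citet{zhao} & reverse KL & assumed & $\eta D^2_{\pi^*}\log N/n$ & $\mathsf A$\\
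\citet{zhao} & strongly convex $f$ & assumed & $\kappa\log N/n$ & $\kappa\log N/n$\\
This work & a parametric family & not assumed & $\mathsf A$ & $\mathsf A$\\
This work & all convex $f$ at once & not assumed & $\mathsf A+\mathsf P$ & $\mathsf A+\mathsf P$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item \textbf{Fast rates do not need realizability.} For any $f$-divergence, or any parametric
family of them, we prove an oracle inequality with leading constant one at rate $\mathsf A$
(Theorem~\ref{thm:listed}). For reverse KL and general classes it matches the lower bound of
\citet{zhao}, although that bound was proved for realizable instances. The coverage level need
not be known (Corollary~\ref{cor:adapt}).
\item \textbf{One model serves all $f$-divergences.} The same model has regret
$\tilde O(\mathsf A+\mathsf P)$ simultaneously for all convex $f$, with any number of actions
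(Theorem~\ref{thm:all}).
\item \textbf{The rate is sharp.} Every reward-model learner has worst-case regret
$\tilde\Omega(\mathsf A+\mathsf P)$ (Theorem~\ref{thm:lower}). The term $\mathsf P$ already
appears with two candidates and three actions. It is absent if the class is well specified, and
also if the regularizer is known.
\item \textbf{Pessimism can be built into the model.} After one clipping step, ordinary
regularized optimization has regret $\tilde O(\sqrt{C\log N/n})$ for every $f$, however weak the
regularization (Theorem~\ref{thm:clip}).
\end{itemize}
The results are statistical. The model is an ensemble, and our algorithm is not computationally
efficient.

\subsection{Key Related Work}

\textbf{Offline policy learning.} \citet{huang} obtain single-policy guarantees from a $\chi^2$
penalty, and \citet{di} characterize the minimax risk of unregularized bandits over convex
classes. Both assume realizability. \citet{hong} and \citet{lee} allow misspecification, with
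bounds that contain the approximation error. Pessimistic importance weighting needs no reward
class \citep{swami,wang,gabb}. It gives $n^{-1/2}$ rates for one objective fixed in advance.
Bounding the density ratio to limit over-optimization goes back at least to quantilizers
\citep{taylor}.

\textbf{Omniprediction.} The goal of one predictor for many losses is due to \citet{omni}. Our
regret decomposition is the loss-indistinguishability argument of \citet{lossoi}, with the
curvature term retained. For binary outcomes, \citet{okoro} attain rate $n^{-1/2}$ with
randomized predictors. For $k$ classes, the guarantee of \citet{hu} needs a number of samples
exponential in $k$. \citet{kim} handle decision-dependent outcomes for finite families of losses.
The exponent $2/3$ is known from upper bounds for $\ell_2$-calibration and swap regret
\citep{fishelson,luo}. We know of no earlier result that covers all $f$-divergences without
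realizability, or that identifies the term $\mathsf P$.

\textbf{Techniques.} Our learner runs exponential weights over experts that see its own
prediction. These are the second-guessing experts of \citet{chernov}, and the fixed point is
standard in $\Phi$-regret minimization \citep{gordon}. Averaging online predictors to obtain fast
agnostic rates is also classical \citep{jud}. We combine these tools with chaining
\citep{dudley}. The new ingredients are a covering bound for regularized best responses that is
free of the number of actions, the lower bound, and the analysis of clipping.

\paragraph{Notation.} We write $x\lesssim y$ if $x\le cy$ for an absolute constant $c$. The map
$\clip_I$ is the projection onto the interval $I$, and $x_+=\max\{x,0\}$. Scalar functions act
on vectors coordinatewise. Throughout, $n\ge4$, $L=\log n$ and $\delta\in(0,1)$.

\section{Regularized Contextual Bandits without Realizability}\label{sec:two}

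This section gives the algorithm and its guarantee for regularizers that are named before
training.

\subsection{Problem Setup}

The context set $\cS$ is countable and the action set $\cA$ is finite. The reference policy
$\piref$ is known and has full support. The data are i.i.d.\ triples $(s_t,a_t,y_t)_{t\le n}$
with $(s_t,a_t)\sim\mu:=\rho\times\piref$ and $y_t=r(s_t,a_t)+\varepsilon_t$. The noise is
conditionally $1$-sub-Gaussian. \emph{The mean reward $r:\cS\times\cA\to[0,1]$ is arbitrary.}

A \emph{regularizer} is a function $F=f/\eta$ that is convex and finite on $(0,\infty)$, with
$F(1)=0$ and $F(0):=F(0^+)\in\R\cup\{\infty\}$. Put $w_\pi=\pi/\piref$. The objective
\eqref{eq:obj} and the single-policy concentrability of $\pi$ are
\[
J_F(\pi)=\E_\mu[w_\pi r-F(w_\pi)],\qquad C^\pi=\sup_{s,a}w_\pi(s,a).
\]

\begin{definition}[Curvature and best response]
Let $\kappa_F(C)$ be the least $\kappa\ge1$ such that $F$ is $1/\kappa$-strongly convex on
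$[0,C]$. A cap $C\in[2,n]$ is \emph{admissible} for $F$ if $\kappa_F(C)\le n^2$. For such a cap
and a reward function $v$, the policy $\pi_{F,C}[v]$ maximizes
$\E_{a\sim\piref(\cdot|s)}[w_\pi v-F(w_\pi)]$ in each context $s$, subject to $w_\pi\le C$.
\end{definition}

\begin{remark}\label{rem:ridge}
Admissibility only serves to break near-ties. For an arbitrary $F$, including total variation
and $F=0$, every cap in $[2,n]$ is admissible for $F(x)+(x-1)^2/(2n^2)$. The added term changes
the value of a capped policy by at most $1/(2n)$. Statements about all convex $f$ refer to best
responses computed with this term whenever it is needed.
\end{remark}

A \emph{reward model} is a finite list $v_1,\dots,v_m$ of functions $\cS\times\cA\to[0,1]$. It
induces the policies
\[
\hat\pi_{F,C}=\frac1m\sum_{t=1}^m\pi_{F,C}[v_t].
\]
Our upper bounds hold even if $J_F(\hat\pi_{F,C})$ is replaced by the smaller quantity
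$\frac1m\sum_tJ_F(\pi_{F,C}[v_t])$. A user may therefore optimize a single member drawn at
random, and has the same guarantee on average over the draw.

The learner is given a set $\cG$ of $[0,1]$-valued reward functions and a set $\Pi$ of policies,
with $N=|\cG|+|\Pi|$. Either set may be empty. We discard policies with $C^\pi>n$. The
comparators and the regret are
\[
\Pi_{F,C}=\{\pi_{F,C}[g]:g\in\cG\}\cup\{\pi\in\Pi:C^\pi\le C\},\qquad
\Reg_{F,C}=\max_{\pi\in\Pi_{F,C}}J_F(\pi)-J_F(\hat\pi_{F,C}).
\]
The best $g$ may change with $F$. If $r\in\cG$ and the optimal policy $\pi^*$ has
$C^{\pi^*}\le C$, then $\Reg_{F,C}$ is the suboptimality studied by \citet{zhao}. An infinite
$\cG$ can be replaced by an $n^{-3}$-net in the supremum norm at a cost of $4/n$
(Appendix~\ref{app:links}).

\subsection{Algorithm}

A \emph{link} is a continuous nondecreasing function $\psi:[-1,1]\to[0,n]$ with $\psi(0)=1$,
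extended by constants to $\R$. For a context $s$ and a vector $v\in\R^\cA$, define
\[
w_\psi(s,v)=\psi(v-\lambda),\quad\text{where $\lambda\in\R$ solves }
\E_{a\sim\piref(\cdot|s)}\psi(v_a-\lambda)=1.
\]
By Lemma~\ref{lem:link}, this vector is well defined, and each admissible pair $(F,C)$ has a link
$\psi_{F,C}$ for which it is the density ratio of the best response. For reverse KL, $\chi^2$ and
forward KL, the links are
\begin{equation}\label{eq:links}
\min\{C,e^{\eta x}\},\qquad \clip_{[0,C]}(1+\eta x),\qquad 1/\max\{1-\eta x,1/C\}.
\end{equation}

The learner fixes a nonempty finite set $\Psi_0$ of links. We call $F$ \emph{listed} if, for
every admissible $C$, the link $\psi_{F,C}$ is uniformly within $n^{-3}$ of a member of $\Psi_0$.
The links \eqref{eq:links} are $\mathrm{poly}(n)$-Lipschitz in $(\eta,C)$. Hence a grid with
$\log|\Psi_0|\lesssim\log n$ lists all three divergences for all $\eta\in[1,n]$. A grid of the
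same size lists any single $F$. Likewise $\log|\Psi_0|\lesssim k\log n$ suffices for a
$k$-parameter family with polynomial parameter ranges and Lipschitz constants. We set
\[
\ell=\log(nN|\Psi_0|/\delta).
\]

A \emph{test} is a bounded map $h:\cS\times[0,1]^\cA\to\R^\cA$ that is continuous in its second
argument. It proposes to correct a predicted reward vector $v$ by
\[
\bar h(s,v)=\clip_{[0,1]}\big(v+h(s,v)\big)-v .
\]
Algorithm~\ref{alg} gives more weight to tests whose corrections would have lowered the squared
loss. It predicts a vector at which the weighted corrections cancel. Such a vector exists by
Brouwer's theorem, applied to the weighted average of the maps $v\mapsto v+\bar h(s,v)$. The
algorithm does not use $\rho$.

\begin{algorithm}[t]
\caption{Self-correcting reward regression}\label{alg}
\begin{algorithmic}[1]
\REQUIRE data; a finite family $\cH$ of tests with weights $p_h>0$, $\sum_hp_h\le1$
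\STATE Set $K_1(h)=p_h$ for all $h\in\cH$
\FOR{$t=1,\dots,n$}
\STATE For each $s$, let $v_t(s,\cdot)$ be the lexicographically least $v\in[0,1]^\cA$ with
$\sum_hK_t(h)\bar h(s,v)=0$
\STATE For each $h$, put $x=\bar h(s_t,v_t(s_t,\cdot))_{a_t}$ and
$X_t(h)=\frac18\big[x\,(y_t-v_t(s_t,a_t))-x^2/2\big]$
\STATE Set $K_{t+1}(h)=K_t(h)\exp(X_t(h))$
\ENDFOR
\ENSURE the reward model $(v_1,\dots,v_n)$
\end{algorithmic}
\end{algorithm}

Our tests are scaled differences of density ratios. Let $\cU_0$ consist of the maps that send
$(s,v)$ to
\begin{equation}\label{eq:atoms}
w_\pi(s,\cdot),\qquad w_\psi(s,g(s,\cdot)),\qquad\text{or}\qquad w_\psi(s,v),
\end{equation}
for $\pi\in\Pi$, $g\in\cG$ and $\psi\in\Psi_0$. Define
\begin{equation}\label{eq:tests}
\cH_0=\{\beta(u-u'):\ u,u'\in\cU_0,\ \beta\in[n^{-2},n]\text{ an integer power of }2\},
\end{equation}
and give each of these tests weight $1/(2|\cH_0|)$. The other half of the weight goes to the
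tests of Section~\ref{sec:three}. \emph{All upper bounds in this paper concern this one run of
Algorithm~\ref{alg}.} They hold together on one event $\cE$ of probability at least $1-\delta$,
defined in Lemma~\ref{lem:core}, and with one absolute constant $c_0$.

\subsection{Theoretical Results}

Define
\[
\mathsf A(\kappa,C)=\min\Big\{\frac{\kappa\ell}{n},\sqrt{\frac{C\ell}{n}}\Big\}.
\]

\begin{theorem}\label{thm:listed}
On $\cE$, for every listed $F$ and every admissible cap $C$,
\[
\Reg_{F,C}\le c_0\,\mathsf A(\kappa_F(C),C).
\]
\end{theorem}

For reverse KL with $\eta\in[1,n]$ we have $\kappa_F(C)=\eta C$. Regret $\epsilon$ is therefore
reached with
\[
n=\tilde O\big(\min\{\eta\epsilon^{-1},\epsilon^{-2}\}\,C\log N\big)
\]
samples. This matches the lower bound of \citet[Theorem~2.11]{zhao}, which holds for
$2<C\le e^{\eta/4}$ and realizable rewards.

\begin{remark}
If $f$ is $\alpha$-strongly convex, then $\kappa_F(C)\le\kappa:=\max\{1,\eta/\alpha\}$ for every
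$C$, and best responses have density ratio at most $1+\kappa$. For $\kappa\le n-1$ the cap $C=n$
is thus inactive. We obtain the coverage-free rate $\kappa\ell/n$ of \citet{zhao} without
realizability. For forward KL the fast rate is $\eta C^2\ell/n$. \citet{erol} proved that the
square is necessary in the tabular case.
\end{remark}

\subsection{Proof Overview of Theorem~\ref{thm:listed}}

For functions of $(t,s,a)$, let $\ip{z}{z'}=\frac1n\sum_t\E_\mu[z_tz'_t]$. Let $\|\cdot\|$ and
$\|\cdot\|_1$ be the corresponding $L^2$ and $L^1$ norms. We identify a test $h$ with the function
$(t,s,a)\mapsto h(s,v_t(s,\cdot))_a$, and write $\Delta_t=r-v_t$ for the residual.

Fix a comparator $\pi$, and let $d_t$ be $w_\pi$ minus the density ratio of $\pi_{F,C}[v_t]$. With
$\kappa=\kappa_F(C)$, optimality of the best response gives
\begin{equation}\label{eq:overview}
J_F(\pi)-J_F(\hat\pi_{F,C})\le\ip d\Delta-\frac{\|d\|^2}{2\kappa}.
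\end{equation}
Under realizability one makes $\|\Delta\|$ small. Here $\|\Delta\|$ may be of constant order, but
only its correlation with $d$ matters. The direction $d$ depends on the model that is being
learned, and this is why the tests must see the prediction.

\begin{lemma}\label{lem:core}
With probability at least $1-\delta$, the following event $\cE$ holds: for every $h\in\cH$,
\[
\ip h\Delta\le\|h\|^2+\frac{16}{n}\log\frac{2}{p_h\delta}.
\]
\end{lemma}

Choosing the best scale $\beta$ in \eqref{eq:tests} gives
$\ip d\Delta\lesssim\sqrt{\ell/n}\,\|d\|+1/n$. This is what Cauchy--Schwarz would give for a well
specified model. Together with \eqref{eq:overview} and $\|d\|^2\le2C$, it proves the theorem. The
details are in Appendix~\ref{app:two}.

\section{All $f$-Divergences at Once}\label{sec:three}

The regularizers form an infinite-dimensional family, so no short list contains them all. We now
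find the cost of serving the whole family.

\subsection{Problem Setup}

The setting is that of Section~\ref{sec:two}, but $F$ is now arbitrary and is revealed only after
the reward model has been output. In the upper bounds, $F$ may even depend on the data and on $r$.
In the lower bound, $F$ is fixed together with the instance, before any data are drawn. Define
\[
\mathsf P(\kappa,C)=\min\Big\{\Big(\frac\kappa n\Big)^{2/3},\sqrt{\frac Cn}\Big\}.
\]
We also use a clipping operator. For a context $s$, a vector $z\in\R^\cA$ and $\gamma>0$, let
\[
T_\gamma z=\min\{z,\tau\},\quad\text{where $\tau$ is the unique solution of }
\E_{a\sim\piref(\cdot|s)}(z_a-\tau)_+=\gamma .
\]
It removes an area $\gamma$ from the top of $z$, and it is continuous in $z$.

\subsection{Algorithm and Main Results}

Let $\cM=\{1,2,4,\dots\}\cap[1,n]$, and let $D$ be the least power of two with $D\ge2n^5$. For
$M\in\cM$, let $\Psi_M$ be the set of piecewise linear links with at most $2M+1+2M\log(1+n)$
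nodes, each node having both coordinates in $D^{-1}\mathbb Z$. Then $\log|\Psi_M|\lesssim ML^2$.

Let $\cU_M$ consist of the maps \eqref{eq:atoms} with $\psi\in\Psi_M$, together with the maps
\begin{equation}\label{eq:clipatoms}
(s,v)\mapsto\big(T_{10/M'}\,w_\psi(s,T_\gamma v)\big)_+,\qquad
\psi\in\Psi_M,\quad M'\in\cM,\quad 1/\gamma\in\cM .
\end{equation}
The maps \eqref{eq:clipatoms} are needed only for Theorem~\ref{thm:clip}. Form $\cH_M$ from
$\cU_M$ as in \eqref{eq:tests}, and give each of its tests weight $1/(2|\cM||\cH_M|)$. The family
$\cH$ in Algorithm~\ref{alg} is the disjoint union of $\cH_0$ and the $\cH_M$.

\begin{theorem}\label{thm:all}
On $\cE$, for every regularizer $F$ and every admissible cap $C$, with $\kappa=\kappa_F(C)$,
\[
\Reg_{F,C}\le c_0\big(\mathsf A(\kappa,C)+\mathsf P(\kappa,C)\log^2n\big).
\]
\end{theorem}

In particular, $\tilde O(C\epsilon^{-2}\log N)$ samples give regret $\epsilon$ for all
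$f$-divergences simultaneously. In the curved regime, the sample size is
$\tilde O(\kappa\epsilon^{-1}\log N+\kappa\epsilon^{-3/2})$. Neither term can be improved.

\begin{theorem}\label{thm:lower}
Let $N\ge2$, $C\ge2$, $n\ge C\log_2N$ and $1\le\kappa\le n^2$. Consider any learner that receives
the data and $(\rho,\piref,\cG,\kappa,C)$, but not $F$, and outputs a reward model. There is an
instance with at most three actions, standard Gaussian noise, $|\cG|\le N$ and $\Pi=\emptyset$,
and there is a regularizer with $\kappa_F(C)\le\kappa$, such that
\[
\E\,\Reg_{F,C}\gtrsim\min\Big\{\frac{\kappa\log N}{n},\sqrt{\frac{C\log N}{n}}\Big\}
+\frac{\mathsf P(\kappa,C)}{\log^{2/3}n}.
\]
The second term holds with $|\cG|=2$.
\end{theorem}

The cap can be chosen automatically. Let $R_F(C)$ be the bound of Theorem~\ref{thm:listed} if $F$
is listed, and the bound of Theorem~\ref{thm:all} otherwise. Let
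\[
\hat V_F(C)=\frac1n\sum_{t=1}^n\ \max_{\pi:\,C^\pi\le C}\E_\mu[w_\pi v_t-F(w_\pi)].
\]
Like the bonus of \citet{zhao}, this quantity involves $\rho$. It needs no further rewards.

\begin{corollary}\label{cor:adapt}
Let $\hat C$ maximize $\hat V_F(C)-2R_F(C)$ over the admissible powers of two. On $\cE$, for every
$F$, every admissible power of two $C$ and every $\pi\in\Pi_{F,C}$,
\[
J_F(\pi)-J_F(\hat\pi_{F,\hat C})\le4R_F(C).
\]
\end{corollary}

Each comparator is thus matched at the rate given by its own coverage. The last result removes
the cap from the user's side altogether.

\begin{theorem}\label{thm:clip}
Let $\gamma\le1/2$ with $1/\gamma\in\cM$. For strictly convex $F$, let $\tilde\pi_F$ be the
average of the \emph{uncapped} best responses to $T_\gamma v_1,\dots,T_\gamma v_n$. On $\cE$,
whenever $1/\gamma$ and $C$ are admissible for $F$, every $\pi\in\Pi_{F,C}$ satisfies
\[
J_F(\pi)-J_F(\tilde\pi_F)\le2\gamma C+c_0\,\frac{\ell+\log^4n}{\gamma n}.
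\]
\end{theorem}

The best $\gamma$ gives regret $O(\sqrt{C(\ell+\log^4n)/n})$, and this $\gamma$ does not depend
on $F$. A trainer can therefore publish one clipped model that may be optimized to convergence
under any $f$-divergence at any temperature, with ties handled as in Remark~\ref{rem:ridge}.

\subsection{Proof Overview of Theorems~\ref{thm:all} and~\ref{thm:lower}}

For binary outcomes, omniprediction proofs write each best response as a mixture of threshold
functions of the prediction \citep{okoro}. That does not work here, because the normalizer
$\lambda$ depends on the whole link and on the predicted rewards of all actions. We cover the best
responses directly.

\begin{lemma}\label{lem:net}
Let $\psi$ be a $\kappa$-Lipschitz link bounded by $C$, where $1\le\kappa\le n^2$ and
$2\le C\le n$. For each $M\in\cM$ there is $\psi_M\in\Psi_M$ such that, for all $s$ and $v$, the
vector $z=w_\psi(s,v)-w_{\psi_M}(s,v)$ satisfies
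\[
\E_{\piref(\cdot|s)}|z|\le\frac{10}M,\qquad
\big(\E_{\piref(\cdot|s)}z^2\big)^{1/2}\le8\min\Big\{\sqrt{\frac CM},\frac{\sqrt\kappa}{M}\Big\}.
\]
\end{lemma}

The graph of $\psi_M$ is close to that of $\psi$ in both directions. Vertical closeness bounds the
$L^1$ error, since renormalizing moves all coordinates the same way. Horizontal closeness bounds
the shift of $\lambda$, and hence the $L^\infty$ error. In a chaining argument, level $M$ then
costs $\tilde O(\min\{\sqrt{C/n},\sqrt{\kappa/(Mn)}\})$, and starting the chain at level $M$ costs
$\tilde O(\kappa M/n)$. The two curvature-dependent costs balance at $M=(n/\kappa)^{1/3}$.

For the lower bound, we hide one sign in the reward of a rare action in each of about
$(n/\kappa)^{1/3}$ contexts. The link has one small bump for each context, and the bumps spell out
the hidden signs up to a global flip. Through the normalizer, the best response to one of two
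fixed candidates turns each bump into a correct bet on the rare action. A learner that knew $F$
would only have to choose between the two candidates. A learner that does not know $F$ cannot
tell which flip is needed.

\section{Conclusion and Future Work}

Realizability is not needed for fast rates under single-policy coverage. Advance knowledge of the
$f$-divergence is not needed either. Giving up both costs an additive term $\mathsf P$, which we
have determined up to logarithmic factors.

Several questions remain. Algorithm~\ref{alg} enumerates its tests and solves fixed-point
problems, and an oracle-efficient version would be valuable. We do not know whether one
deterministic reward function can attain the same rates. Our lower bound is a worst case over
regularizers of a given curvature, so particular regularizers may be easier. Finally, our bounds
use density ratios. They do not imply the $D^2_{\pi^*}$ bound of \citet{zhao}, which can be
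smaller for a well specified class.

\appendix

\section{Additional Review of Existing Results}\label{app:review}

The algorithms of \citet{zhao} start from least squares over $\cG$. If $r\in\cG$, the residual
satisfies $\|\Delta\|^2\lesssim\log(N/\delta)/n$ with probability $1-\delta$. Then
\eqref{eq:overview} and Cauchy--Schwarz give rate $\mathsf A$ for capped best responses, for all
$F$ at once. So the term $\mathsf P$ does not arise in the realizable problem.

Without realizability, least squares can fail. Take one context, two equally likely actions,
$r=(0.6,0.4)$ and $\cG=\{(0.4,0.6),(1,0.8)\}$. The second candidate is a shift of $r$, so it
induces the optimal policy for every $F$. Least squares converges to the first candidate, which
ranks the actions in the wrong order. A bonus that vanishes as $n$ grows does not repair this.

\section{Missing Proofs from Section~\ref{sec:two}}\label{app:two}

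When a context $s$ is fixed, we write $q=\piref(\cdot|s)$ and drop $s$ from the notation.

\subsection{Links and Best Responses}\label{app:links}

\begin{lemma}\label{lem:link}
Let $\psi$ and $\psi'$ be links.
\begin{enumerate}
\item[(a)] The vector $w_\psi(v)$ is well defined and continuous in $v$. If $\psi$ is
$\kappa$-Lipschitz, then $\|w_\psi(v)-w_\psi(v')\|_\infty\le2\kappa\|v-v'\|_\infty$.
\item[(b)] If $\lambda$ is a normalizer for $(\psi,v)$, then
$\E_q|w_\psi(v)-w_{\psi'}(v)|\le2\,\E_q|(\psi-\psi')(v-\lambda)|$.
\item[(c)] Let $C$ be admissible for $F$, and let $\kappa=\kappa_F(C)$. There is a
$\kappa$-Lipschitz link $\psi_{F,C}\le C$ with the following property. If $\max v-\min v\le1$ and
$\hat w=w_{\psi_{F,C}}(v)$, then every $w\in[0,C]^\cA$ with $\E_qw=1$ satisfies
\begin{equation}\label{eq:growth}
\E_q[\hat wv-F(\hat w)]-\E_q[wv-F(w)]\ge\frac{\E_q(w-\hat w)^2}{2\kappa}.
\end{equation}
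\end{enumerate}
\end{lemma}

\begin{proof}
(a) The map $\lambda\mapsto\E_q\psi(v-\lambda)$ is continuous and nonincreasing. It is at least
$1$ at $\min v$ and at most $1$ at $\max v$, so a normalizer exists in $[\min v,\max v]$. Two
normalizers give coordinatewise ordered vectors with the same mean, and such vectors are equal.
By monotonicity, $v'$ has a normalizer within $\|v-v'\|_\infty$ of any normalizer of $v$. Both
continuity claims follow.

(b) Let $z=\psi'(v-\lambda)$. All coordinates of $w_{\psi'}(v)-z$ have the same sign. Hence
$\E_q|w_{\psi'}(v)-z|=|1-\E_qz|\le\E_q|w_\psi(v)-z|$. Now use the triangle inequality.

(c) Let $F'(1)$ be any subgradient of $F$ at $1$. For $x\in[-1,1]$, put
\[
\psi_{F,C}(x)=\arg\max_{z\in[0,C]}\{(x+F'(1))z-F(z)\}.
\]
By strong convexity this is nondecreasing and $\kappa$-Lipschitz, and it equals $1$ at $x=0$. Take
a normalizer $\lambda\in[\min v,\max v]$. Then $\hat w_a$ maximizes the $1/\kappa$-strongly
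concave function $z\mapsto(v_a-\lambda+F'(1))z-F(z)$ on $[0,C]$. The value at $w_a$ is therefore
smaller by at least $(w_a-\hat w_a)^2/(2\kappa)$. Average over $a$, and use $\E_qw=\E_q\hat w$ to
cancel the terms in $\lambda$ and $F'(1)$.
\end{proof}

We can now justify the reduction of an infinite $\cG$ to a net. Let $V(g)$ be the optimal capped
value under reward $g$. Then $J_F(\pi_{F,C}[g])=V(g)+\E_\mu[w_{\psi_{F,C}}(g)(r-g)]$. By part (a),
this is $(2\kappa+2)$-Lipschitz in $g$ for the supremum norm, and $(2\kappa+2)n^{-3}\le4/n$.

Next we record the regret decomposition. For a sequence of density ratios $z=(z_t)$, put
$\hat J(z)=\frac1n\sum_t\E_\mu[z_tv_t-F(z_t)]$. Let $\hat w^C_t$ be the density ratio of
$\pi_{F,C}[v_t]$, so that $\hat J(\hat w^C)=\hat V_F(C)$. Comparators with $J_F(\pi)=-\infty$ can
be ignored. Since $J_F$ is concave and $r=v_t+\Delta_t$, every other $\pi$ satisfies
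\begin{equation}\label{eq:decomp}
J_F(\pi)-J_F(\hat\pi_{F,C})\le J_F(\pi)-\frac1n\sum_tJ_F(\pi_{F,C}[v_t])
=\ip{w_\pi-\hat w^C}{\Delta}-\big(\hat V_F(C)-\hat J(w_\pi)\big).
\end{equation}
If $C^\pi\le C$, then \eqref{eq:growth} turns this into \eqref{eq:overview}.

\subsection{Proof of Lemma~\ref{lem:core}}

Condition on the first $t-1$ samples and on $(s_t,a_t)$. Write $v=v_t(s_t,a_t)$ and
$\Delta=r(s_t,a_t)-v$, and let $x$ be as in Algorithm~\ref{alg}. Since $v$ and $v+x$ lie in
$[0,1]$, we have $|x|\le1$ and $|\Delta-x/2|\le1$. The noise is sub-Gaussian, so
$\E e^{\pm X_t(h)}\le e^{z_\pm}$, where
\[
z_\pm=\pm\tfrac18x(\Delta-x/2)+\tfrac1{128}x^2,\qquad |z_\pm|\le\tfrac{17}{128}|x|.
\]
Using $e^z\le1+z+z^2$ for $|z|\le1$, we get
$\E e^{\pm X_t(h)}\le1\pm\frac18x(\Delta-x/2)+\frac1{32}x^2$. In particular,
\begin{equation}\label{eq:mgf}
\E e^{X_t(h)}\le1+\tfrac18x\Delta,\qquad
\E e^{-X_t(h)}\le1-\tfrac18\big(x\Delta-\tfrac34x^2\big).
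\end{equation}

Multiply the first inequality by $K_t(h)$ and sum over $h$. The terms linear in $x$ cancel by the
choice of $v_t$. Hence $\sum_hK_t(h)$ is a nonnegative supermartingale with initial value at most
$1$. By Markov's inequality, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:up}
\sum_tX_t(h)\le\log\frac2{p_h\delta}\qquad\text{for all }h.
\end{equation}

Now let $x'=h(s_t,v_t(s_t,\cdot))_{a_t}$. Then $x$ is the projection of $x'$ onto $[-v,1-v]$. This
interval contains $2\Delta/3$, the maximizer of the concave function $z\mapsto z\Delta-\frac34z^2$.
Therefore $x\Delta-\frac34x^2\ge x'\Delta-x'^2$. Averaging the second inequality of
\eqref{eq:mgf} over $(s_t,a_t)$ gives
\[
\E\big[e^{-X_t(h)}\mid\text{first $t-1$ samples}\big]
\le\exp\big(-\tfrac18\E_\mu[h_t\Delta_t-h_t^2]\big).
\]
It follows that $\sum_hp_h\exp\big(\frac n8(\ip h\Delta-\|h\|^2)-\sum_tX_t(h)\big)$ has
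expectation at most $1$. So, with probability at least $1-\delta/2$,
\[
\frac n8\big(\ip h\Delta-\|h\|^2\big)\le\sum_tX_t(h)+\log\frac2{p_h\delta}\qquad\text{for all }h.
\]
Combining this with \eqref{eq:up} proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:listed}}

For $M\in\{0\}\cup\cM$, put $\epsilon_M=\sqrt{(\ell+ML^2)/n}$.

\begin{lemma}\label{lem:pair}
On $\cE$, for all $M\in\{0\}\cup\cM$ and $u,u'\in\cU_M$,
\[
\ip{u-u'}\Delta\lesssim\epsilon_M\|u-u'\|+1/n.
\]
\end{lemma}

\begin{proof}
Let $z=u-u'$, so that $\|z\|\le n$. If $\epsilon_M\ge1$ or $\|z\|\le1/n$, use Cauchy--Schwarz and
$\|\Delta\|\le1$. Otherwise $\epsilon_M/\|z\|\in[n^{-3/2},n]$, so some scale $\beta$ in
\eqref{eq:tests} is within a factor of two of it. The test $\beta z$ has
$\log(2/(p_h\delta))\lesssim n\epsilon_M^2$. Lemma~\ref{lem:core} gives
$\ip z\Delta\lesssim\beta\|z\|^2+\epsilon_M^2/\beta\lesssim\epsilon_M\|z\|$.
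\end{proof}

The next lemma allows two different caps, for later use in Corollary~\ref{cor:adapt}.

\begin{lemma}\label{lem:key}
Let $C$ be admissible for $F$, let $\kappa=\kappa_F(C)$, and let $C_1,C_2\in[2,C]$. Let
$\pi\in\Pi_{F,C_1}$ and $d=w_\pi-\hat w^{C_2}$. On $\cE$,
\[
\ip d\Delta\le\frac{\|d\|^2}{8\kappa}+R_F(C).
\]
\end{lemma}

\begin{proof}[Proof for listed $F$]
We first note three facts that hold for every $F$.
\begin{enumerate}
\item[(i)] We have $\|d\|_1\le2$ and $|d|\le C$, and hence $\|d\|^2\le2C$.
\item[(ii)] We may assume $\ell\le n$. Otherwise $\mathsf A\ge1$, while $\ip d\Delta\le2$. When
$\ell\le n$ we have $1/n\le\mathsf A$.
\item[(iii)] For any constant $c$, the AM--GM inequality and (i) give
$c\sqrt{\ell/n}\,\|d\|\le\|d\|^2/(16\kappa)+O(\mathsf A)$.
\end{enumerate}
Let $F$ be listed. By Lemma~\ref{lem:link}(b), each of $w_\pi$ and $\hat w^{C_2}$ is within
$2n^{-3}$ of a member of $\cU_0$ in $\|\cdot\|_1$. All these functions take values in $[0,n]$, so
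the distance in $\|\cdot\|$ is at most $2/n$. Lemma~\ref{lem:pair} gives
$\ip d\Delta\lesssim\sqrt{\ell/n}\,\|d\|+1/n$. Now apply (ii) and (iii).
\end{proof}

Theorem~\ref{thm:listed} follows from \eqref{eq:overview} and Lemma~\ref{lem:key} with
$C_1=C_2=C$. \qed

\section{Missing Proofs from Section~\ref{sec:three}}

\subsection{Proof of Lemma~\ref{lem:net}}

\paragraph{Rounding.} Let $\bar\psi$ interpolate linearly the values
$\lfloor D\psi(i/D)\rfloor/D$ at the points $i/D\in[-1,1]$. It is a link, it is bounded by $C$,
and its slopes are at most $\kappa+1\le2\kappa$. Also
$\|\psi-\bar\psi\|_\infty\le(\kappa+1)/D\le n^{-3}$. By Lemma~\ref{lem:link}(b),
\begin{equation}\label{eq:round}
\E_q|w_\psi-w_{\bar\psi}|\le2n^{-3},\qquad \E_q(w_\psi-w_{\bar\psi})^2\le2Cn^{-3}\le2/M^2.
\end{equation}

\paragraph{Choice of nodes.} Mark a cell $[i/D,(i+1)/D]$ if $\lfloor M\log(1+\bar\psi)\rfloor$
differs at its two endpoints. At most $M\log(1+n)$ cells are marked. Let $\psi_M$ interpolate
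$\bar\psi$ linearly at the multiples of $1/M$ and at the endpoints of the marked cells. Since $M$
divides $D$, we have $\psi_M\in\Psi_M$. It is $2\kappa$-Lipschitz and bounded by $C$.

\paragraph{Vertical closeness.} Consider the interval between two consecutive nodes. If it is a
marked cell, then $\psi_M=\bar\psi$ on it. Otherwise it contains no marked cell, so $1+\bar\psi$
varies on it by a factor of at most $e^{1/M}\le1+2/M$. In both cases
$|\psi_M-\bar\psi|\le\frac2M(1+\bar\psi)$. Since $\E_qw_{\bar\psi}=1$, Lemma~\ref{lem:link}(b)
gives
\begin{equation}\label{eq:vert}
\E_q|w_{\bar\psi}-w_{\psi_M}|\le8/M.
\end{equation}

\paragraph{Horizontal closeness.} The two links are monotone and agree at all multiples of $1/M$.
Hence $\psi_M(x-1/M)\le\bar\psi(x)\le\psi_M(x+1/M)$ for all real $x$. Let $\lambda$ be a
normalizer for $(\bar\psi,v)$. Then $(\psi_M,v)$ has a normalizer within $1/M$ of $\lambda$. Both
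$w_{\bar\psi}$ and $w_{\psi_M}$ therefore lie between $\psi_M(v-\lambda-1/M)$ and
$\psi_M(v-\lambda+1/M)$. This shows
$\|w_{\bar\psi}-w_{\psi_M}\|_\infty\le\min\{C,4\kappa/M\}$.

Multiplying by \eqref{eq:vert} gives
$\E_q(w_{\bar\psi}-w_{\psi_M})^2\le32\min\{C/M,\kappa/M^2\}$. Both claims now follow from
\eqref{eq:round} and the triangle inequality, because $\sqrt{32}+\sqrt2<8$. \qed

\subsection{Proof of Theorem~\ref{thm:all}}

\begin{lemma}[Chaining]\label{lem:chain}
Assume that $\cE$ holds and that $\ell\le n$. Let $d=z-z'$. Suppose that, for every $M\in\cM$,
each of $z$ and $z'$ has an approximant in $\cU_M$ with error at most $20/M$ in $\|\cdot\|_1$ and
at most $8e_M$ in $\|\cdot\|$.
\begin{enumerate}
\item[(a)] If $e_M=\sqrt{B/M}$ with $B\ge1$, and $\|d\|^2\le2B$, then
$\ip d\Delta\lesssim\sqrt{\ell/n}\,\|d\|+L^2\sqrt{B/n}$.
\item[(b)] If $e_M=\sqrt\kappa/M$ with $1\le\kappa\le n$, then
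$\ip d\Delta\lesssim\big(\sqrt{\ell/n}+L\kappa^{-1/6}n^{-1/3}\big)\|d\|+L(\kappa/n)^{2/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u_M$ and $u'_M$ be the approximants, and let $\bar M=\max\cM>n/2$. Fix $x\in[1,n]$. Let $M_0$
be the largest element of $\cM$ not exceeding $\max\{x,\ell/L^2\}$. Then
\[
M_0>x/2,\qquad\epsilon_{M_0}\lesssim\sqrt{\ell/n}+L\sqrt{x/n},\qquad
\epsilon_M\lesssim L\sqrt{M/n}\quad\text{for }M\ge M_0.
\]
With sums running over $\cM$, write
\[
d=(u_{M_0}-u'_{M_0})+\sum_{M_0\le M<\bar M}\big[(u_{2M}-u_M)+(u'_M-u'_{2M})\big]
+(z-u_{\bar M})+(u'_{\bar M}-z').
\]
The last two terms contribute at most $80/n$ to $\ip d\Delta$, since $|\Delta|\le1$. Because
$\cU_M\subset\cU_{2M}$, Lemma~\ref{lem:pair} applies to every other difference. Using
$\|u_{M_0}-u'_{M_0}\|\le\|d\|+16e_{M_0}$, we obtain
\[
\ip d\Delta\lesssim\Big(\sqrt{\frac\ell n}+L\sqrt{\frac xn}\Big)\|d\|
+L\sum_{M\ge M_0}\sqrt{\frac Mn}\,e_M+\frac Ln.
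\]
For (a), take $x=1$. The sum has $O(L)$ terms, each equal to $\sqrt{B/n}$. For (b), take
$x=(n/\kappa)^{1/3}$. The sum is then geometric, and it is
$O(\sqrt{\kappa/(nx)})=O((\kappa/n)^{2/3})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key} for general $F$]
The links $\psi_{F,C_1}$ and $\psi_{F,C_2}$ are $\kappa$-Lipschitz and bounded by $C$, and each
$w_\pi$ with $\pi\in\Pi$ belongs to every $\cU_M$. By Lemma~\ref{lem:net}, the functions $z=w_\pi$
and $z'=\hat w^{C_2}$ satisfy the hypothesis of Lemma~\ref{lem:chain}, both with $e_M=\sqrt{C/M}$
and with $e_M=\sqrt\kappa/M$. We use facts (i)--(iii) from the listed case.

If $\mathsf P=\sqrt{C/n}$, apply part (a) with $B=C$, and then (iii). Otherwise
$\mathsf P=(\kappa/n)^{2/3}\le\sqrt{C/n}\le1$, so $\kappa\le n$. Apply part (b), then (iii), and
then the AM--GM inequality in the form
\[
cL\kappa^{-1/6}n^{-1/3}\|d\|\le\frac{\|d\|^2}{16\kappa}+4c^2L^2(\kappa/n)^{2/3}.\qedhere
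\]
\end{proof}

Theorem~\ref{thm:all} now follows from \eqref{eq:overview} and Lemma~\ref{lem:key}. \qed

\subsection{Proof of Corollary~\ref{cor:adapt}}

Let $d=w_\pi-\hat w^{\hat C}$.

\paragraph{Case $\hat C\ge C$.} Put $G=\hat V_F(\hat C)-\hat J(w_\pi)$. By \eqref{eq:growth},
$G\ge\|d\|^2/(2\kappa_F(\hat C))$. By the choice of $\hat C$,
\[
G\ge\hat V_F(\hat C)-\hat V_F(C)\ge2R_F(\hat C)-2R_F(C).
\]
By \eqref{eq:decomp} and Lemma~\ref{lem:key} at cap $\hat C$, the regret is at most
$R_F(\hat C)+G/4-G\le R_F(\hat C)-G/2\le R_F(C)$.

\paragraph{Case $\hat C<C$.} Put $G_1=\hat V_F(C)-\hat J(w_\pi)$ and
$G_2=\hat V_F(C)-\hat V_F(\hat C)$. Both are nonnegative, and $G_2\le2R_F(C)$ by the choice of
$\hat C$. Apply \eqref{eq:growth} at cap $C$ to $w_\pi$ and to $\hat w^{\hat C}$. This gives
$\|d\|^2\le4\kappa_F(C)(G_1+G_2)$. By \eqref{eq:decomp} and Lemma~\ref{lem:key} at cap $C$, the
regret is at most
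\[
R_F(C)+\tfrac12(G_1+G_2)-G_1+G_2\le4R_F(C).\qquad\square
\]

\subsection{Proof of Theorem~\ref{thm:lower}}

We prove each of the two terms separately. The larger one is at least half of their sum.

\subsubsection*{The first term}

This is a standard Assouad argument. Put
\[
S=\lfloor\log_2N\rfloor,\qquad k=\min\{\kappa,\sqrt{Cn/S}\},\qquad
\theta=\tfrac12\sqrt{CS/n}\le\tfrac12,\qquad F(z)=\frac{(z-1)^2}{2k}.
\]
Take $S$ equally likely contexts and two actions, with $q=(1/C,1-1/C)$. For $b\in\{0,1\}^S$, let
$r_b(j,\cdot)=(\frac12+b_j\theta,\frac12)$, and let $\cG=\{r_b\}_b$.

The optimal density ratio in a context is $1+k(r_b-\E_qr_b)$. It lies in $[0,C]$, because
$k\theta\le C/2$. The optimal ratios for $b_j=0$ and $b_j=1$ have squared $L^2(q)$ distance
$k^2\theta^2C^{-1}(1-C^{-1})\ge k^2S/(8n)$. By \eqref{eq:growth}, the two regrets of any policy in
context $j$ sum to at least $kS/(32n)$. Flipping one bit changes the law of the data by
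$n\theta^2/(2SC)=1/8$ in KL divergence, and hence by at most $1/4$ in total variation.
Lemma~\ref{lem:assouad} gives expected regret $\gtrsim kS/n=\min\{\kappa S/n,\sqrt{CS/n}\}$.

\subsubsection*{The second term}

\paragraph{Parameters.} Let $k=\min\{\kappa,C^{3/4}n^{1/4}\}\in[1,n]$, so that
$(k/n)^{2/3}=\mathsf P(\kappa,C)$. For a large absolute constant $B_0$, set
\[
S=\Big\lceil B_0\Big(\frac nk\log\frac{en}k\Big)^{1/3}\Big\rceil,\qquad
\xi=\frac1{32S},\qquad\theta=144\xi .
\]
Then $\theta\le1/4$ and $k\xi\le k^{4/3}n^{-1/3}/32\le C/32$. We show that the expected regret is
at least $\xi^2$, which is $\gtrsim\mathsf P/\log^{2/3}n$.

There are $S$ equally likely contexts and three actions. The reference probabilities are
\[
q_1=q_2=\frac{2+2k}{5+4k}\ge\frac49,\qquad q_3=\frac1{5+4k}.
\]
They satisfy $q_3(1+k)/2=q_1/4$ and $kq_3\le1/4$.

\paragraph{Regularizers.} For $x\ge-2$, let
\[
\psi_\circ(x)=1+\frac x2+\frac k2\clip_{[0,2\xi]}\Big(x-\frac12+\xi\Big).
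\]
Its slope is $(1+k)/2$ within distance $\xi$ of $1/2$, and $1/2$ elsewhere. Let $\phi$ be the odd
continuous function that equals $z/4$ on $[0,\xi]$, is linear on $[\xi,2\xi]$, and vanishes beyond
$2\xi$. Put $x_j=\frac18+(4j-2)\xi$ for $j\le S$. For $c\in\{\pm1\}^S$, define
\[
\psi_c(x)=\psi_\circ(x)+\sum_{j=1}^Sc_j\,\phi(x+x_j),\qquad F_c(z)=\int_1^z\psi_c^{-1}.
\]
The supports of the $S$ bumps tile $[-\frac14,-\frac18]$. All slopes of $\psi_c$ lie in
$[\frac14,k]$, so $F_c$ is $1/k$-strongly convex. Since $\psi_c(1)=\frac32+k\xi\le C$, the link of
$(F_c,C)$ is the restriction of $\psi_c$ to $[-1,1]$.

\paragraph{Rewards.} Let $x_0=(\frac14+\frac{k\xi}2)/(1+k)\le\frac18+\frac\xi2$. For
$\sigma\in\{\pm1\}$ and $b\in\{\pm1\}^S$, define
\[
\bar r(j,\cdot)=\tfrac14+\big(-x_j,\ x_j-x_0,\ \tfrac12\big),\qquad
g_\sigma=\bar r+(\sigma\xi,0,0),\qquad r_b(j,\cdot)=\bar r(j,\cdot)+(0,0,b_j\theta).
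\]
All values lie in $[0,1]$. Let $\cG=\{g_{+1},g_{-1}\}$. Draw $b$ and $\sigma$ uniformly and
independently. The true reward is $r_b$, and the regularizer is $F_c$ with $c=-\sigma b$. The data
depend only on $b$. It suffices to bound the regret on average over $(b,\sigma)$.

The normalizer of $\bar r$ is $1/4$ for every $c$. Indeed, $\phi(0)=0$ and
$x_j-x_0\in[\frac{3\xi}2,\frac14]$, so
\[
\E_q\psi_c(\bar r-\tfrac14)=1-q_1x_0/2+q_3\big(\tfrac14+\tfrac{k\xi}2\big)=1.
\]
Hence the best response $\pi^\circ$ to $\bar r$ does not depend on $c$. Let $\bar J$ be the
objective with reward $\bar r$ and regularizer $F_c$. Put $z_j(\pi)=\pi(3|j)-\pi^\circ(3|j)$. Every
policy satisfies
\begin{equation}\label{eq:adv}
J_{F_c}(\pi)-J_{F_c}(\pi^\circ)=\bar J(\pi)-\bar J(\pi^\circ)+\frac\theta S\sum_jb_jz_j(\pi).
\end{equation}

\paragraph{The comparator gains at least $\frac32\xi^2$.} Let $\pi=\pi_{F_c,C}[g_\sigma]$, and
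write its normalizer in context $j$ as $\frac14-y$. Suppose $|y|\le\xi/2$ and
$|\sigma\xi+y|\le\xi$. Then the three arguments of $\psi_c$ stay on linear pieces with slopes
$(2+c_j)/4$, $1/2$ and $(1+k)/2$, and normalization reads
\[
q_1\frac{2+c_j}4(\sigma\xi+y)+q_1\frac y2+q_1\frac y4=0.
\]
The solution is $y=-\sigma\xi\frac{2+c_j}{5+c_j}=-\sigma\xi\frac{3+c_j}8$, which does lie in the
assumed range. So $z_j(\pi)=q_1y/4$. Since $b_j=-\sigma c_j$,
\[
b_jz_j(\pi)=\frac{q_1\xi(3c_j+1)}{32},\qquad\text{and hence}\qquad
\theta\,\E[b_jz_j(\pi)]\ge\frac{\theta\xi}{72}=2\xi^2.
\]
Because $\pi$ is optimal for $g_\sigma$, we also have
\[
\bar J(\pi^\circ)-\bar J(\pi)\le\E_\mu[(w_\pi-w_{\pi^\circ})(g_\sigma-\bar r)]
\le q_1\cdot\tfrac34\xi\cdot\xi\le\xi^2/2.
\]
Thus the expectation of \eqref{eq:adv} for this comparator is at least $\frac32\xi^2$.

\paragraph{The signs remain hidden.} Given the data, $\sigma$ is uniform and independent of $b$.
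The $b_j$ are independent with means $\tanh\Lambda_j$, where
\[
\Lambda_j=\theta\sum_{t:\,(s_t,a_t)=(j,3)}(y_t-\tfrac34).
\]
Let $\beta=10^{-4}$. Call the data \emph{good} if $\max_j|\Lambda_j|\le\beta$. Given $b$, the
variable $\Lambda_j$ is a sum of $n$ independent terms. Each term is
$\mathcal N(b_j\theta^2,\theta^2)$ with probability $q_3/S$, and zero otherwise. So, for
$1\le\zeta\le1/\theta$,
\[
\E e^{\pm\zeta\Lambda_j}\le\exp\Big(\frac{nq_3}S\big(e^{3\zeta^2\theta^2/2}-1\big)\Big)
\le e^{4\nu\zeta^2},\qquad\nu:=\frac{nq_3\theta^2}S\le\frac6{B_0^3\log(en/k)}.
\]
Take $\zeta=2\beta^{-1}\log(2S/\beta)$. We have $S\ge B_0$ and $\log S\le\log(2B_0)+\log(en/k)$.
So for $B_0$ large enough, $\zeta\theta\le1$ and $4\nu\zeta\le\beta/2$. The Chernoff bound gives
$\Pr(|\Lambda_j|>\beta)\le2e^{-\zeta\beta/2}=\beta/S$. Hence the data are good with probability at
least $1-\beta$.

\paragraph{A best response sees at most six bumps.} Fix $v\in[0,1]^3$. Let
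$\lambda_c,\lambda_\circ\in[0,1]$ be its normalizers for $\psi_c$ and $\psi_\circ$. We have
$\|\psi_c-\psi_\circ\|_\infty\le\xi/4$, and the slopes of $\psi_\circ$ are at least $1/2$. Hence
$|\lambda_c-\lambda_\circ|\le\xi/2$. Therefore $w_{\psi_c}(v)$ is determined by the restriction of
$\psi_c$ to three intervals of length $\xi$, centered at the points $v_a-\lambda_\circ$. Each
interval meets at most two bumps. It follows that
\[
e(v,c):=q_3\big(w_{\psi_c}(v)-w_{\psi_\circ}(v)\big)_3
\]
depends on at most six coordinates of $c$, whose indices are determined by $v$. Moreover,
$|e(v,c)|\le\xi/2$ by Lemma~\ref{lem:link}(b).

\paragraph{The learner gains at most $\frac12\xi^2$.} Condition on the data and on the learner's
internal randomness, which fixes the reward model. Let $z_j=z_j(\hat\pi_{F_c,C})$. By
\eqref{eq:growth} and $kq_3\le1/4$,
\[
\bar J(\pi^\circ)-\bar J(\hat\pi_{F_c,C})\ge\frac1S\sum_j\frac{z_j^2}{2kq_3}\ge\frac2S\sum_jz_j^2.
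\]
So \eqref{eq:adv} for the learner is at most the average over $j$ of $\theta b_jz_j-2z_j^2$. This
is never more than $\theta^2/8$.

Now suppose the data are good. Write $z_j=z_j^\circ+e_j$. Here $z^\circ_j$ is computed with the
link $\psi_\circ$, so it is fixed by the conditioning. The term $e_j$ is the average of
$e(v_t(j,\cdot),c)$ over the members of the model.

If $b$ were uniform, then $b_j=-\sigma c_j$ would be independent of $c$, and $b_j\,e(v,c)$ would
have mean zero. This product involves only $\sigma$ and at most seven coordinates of $b$. The
posterior law of those coordinates is within $7\beta/2$ of uniform in total variation. Hence
$\E[b_je_j]\le7\beta\xi/2$. Also $\E[b_jz^\circ_j]\le\beta|z_j^\circ|\le\beta(\E|z_j|+\xi/2)$.
Together,
\[
\E[\theta b_jz_j-2z_j^2]\le\E[\theta\beta|z_j|-2z_j^2]+4\theta\beta\xi
\le\theta^2\beta^2/8+4\theta\beta\xi .
\]
Averaging over the data, the expectation of \eqref{eq:adv} for the learner is at most
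\[
\theta^2\beta^2/8+4\theta\beta\xi+\beta\theta^2/8<0.32\,\xi^2.
\]
The expected regret is therefore at least $\frac32\xi^2-\frac12\xi^2=\xi^2$. \qed

\subsection{Proof of Theorem~\ref{thm:clip}}

Fix $t$ and $s$. Let $v=v_t(s,\cdot)$ and $\tilde v=T_\gamma v=\min\{v,\tau\}$. Let $\tilde w$ be
the density ratio of the uncapped best response to $\tilde v$, and let $W=\max_a\tilde w_a$.

\paragraph{Clipping bounds the density ratio.} Suppose $\tilde v_a\ge\tilde v_{a'}$ and
$\tilde w_a<\tilde w_{a'}$. Replacing these two entries by their $q$-weighted mean would strictly
increase the objective, by strict convexity. So this cannot happen, and $\tilde w=W$ on the set
$\{v\ge\tau\}$. This set has $q$-mass at least $\gamma$: if $\tau\ge0$ then $(v-\tau)_+\le1$, and
if $\tau<0$ the set is all of $\cA$. Therefore $W\le1/\gamma$, and
$\tilde w=w_\psi(s,\tilde v)$ for $\psi=\psi_{F,1/\gamma}$.

\paragraph{Clipping acts as a penalty.} Let $\bar W$ be the average of $W$ over $t$ and
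$s\sim\rho$, and let $d=w_\pi-\tilde w$. The function $v-\tilde v=(v-\tau)_+$ has $q$-mean $\gamma$
and is supported where $\tilde w=W$. By concavity of $J_F$ and optimality of $\tilde w$,
\begin{equation}\label{eq:clipdec}
J_F(\pi)-J_F(\tilde\pi_F)\le\ip d{r-\tilde v}=\ip d\Delta+\ip d{v-\tilde v}
\le\ip d\Delta+\gamma C-\gamma\bar W.
\end{equation}
Since $\ip d\Delta\le2$, we may assume $\ell\le n$.

\paragraph{Approximants bounded by $W$.} Take $\psi_M$ from Lemma~\ref{lem:net}, and let
$w'=w_{\psi_M}(s,\tilde v)$. Put $u_M=(T_{10/M}w')_+$, which is one of the maps
\eqref{eq:clipatoms}. We have $\E_q(w'-W)_+\le\E_q|w'-\tilde w|\le10/M$. So the threshold of
$T_{10/M}w'$ is at most $W$, and $0\le u_M\le W$. Also $\E_q|u_M-w'|\le10/M$. Hence
\[
\E_q|u_M-\tilde w|\le20/M,\qquad\E_q(u_M-\tilde w)^2\le20W/M .
\]
Lemma~\ref{lem:net} supplies approximants of $w_\pi$ as before. Finally,
$\|d\|^2\le\|w_\pi\|^2+\|\tilde w\|^2\le C+\bar W$. Lemma~\ref{lem:chain}(a) with $B=C+\bar W$
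gives, for an absolute constant $c$,
\[
\ip d\Delta\le c\sqrt{\frac{(C+\bar W)(\ell+L^4)}n}
\le\gamma(C+\bar W)+\frac{c^2(\ell+L^4)}{4\gamma n}.
\]
Substituting into \eqref{eq:clipdec} cancels $\bar W$ and proves the theorem. \qed

\section{Auxiliary Lemmas}

\begin{lemma}[Assouad; see \citealp{yu}]\label{lem:assouad}
Let $(P_b)_{b\in\{0,1\}^S}$ be laws of the data. Suppose that $P_b$ and $P_{b'}$ are within $\tau$
in total variation whenever $b$ and $b'$ differ in one coordinate. Let the loss of a decision
$\pi$ be $S^{-1}\sum_jL_j(\pi,b_j)$, where $L_j\ge0$ and $L_j(\pi,0)+L_j(\pi,1)\ge c$ for all
$\pi$ and $j$. Then every learner has expected loss at least $c(1-\tau)/2$ under some $P_b$.
\end{lemma}

\end{document}
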